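# Fine-Tuning with Proxies: Sharp Limits on Warm Starts in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a dense regression model, learned from abundant *proxy* data, differs from the model of interest in only $s$ of its $d$ coefficients. Bastani (2021) showed that an $\ell_1$ penalty centered at the proxy model corrects this bias with a number of *gold* observations that is polylogarithmic in $d$, and that several linear heuristics do not. We determine how far the negative result extends. We consider fine-tuning by mirror descent or Bregman regularization, with any potential, any loss, and oracle tuning. If the proxy parameter has norm at most $B$ and the bias has norm at most $h\le B$, then reducing the worst-case error to a small constant fraction of $h$ requires order $k\log^2(8d/k)$ gold observations, where $k=\min\{d,sB^2/h^2\}$. This holds even for noiseless data, and a single pass of multiplicative updates attains the bound. In particular, when the proxy coefficients may be as large as the nonzero entries of the bias, every potential needs order $d$ gold observations. We also show that pooling the two datasets requires order $d$ gold observations under every convex penalty, even when $s=1$ and $B=h$.

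## 1. Introduction

Labeled data on a predictive task of interest (the *gold* task) is often scarce, while data on a related *proxy* task is plentiful. Bastani (2021) models the two tasks as linear regressions whose parameters are dense but differ by a sparse bias. Her joint estimator fits the proxy model, and then runs a LASSO on the gold residuals. It needs exponentially less gold data than least squares. She also proves lower bounds for least squares, ridge regression, model averaging and weighted loss functions.

These baselines are all linear in the responses, so they would not be expected to exploit sparsity. A practitioner has much stronger options.

**Example 1 (Pooled Training).** A platform fits one model to clicks and purchases together, with extra weight on purchases. It adds a LASSO, elastic net, or custom convex penalty.

**Example 2 (Fine-Tuning).** A hospital receives a trained risk model and continues training it on local patients. It uses an optimizer known to favor sparse solutions, such as multiplicative updates.

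Both approaches learn a sparse model *from scratch* with polylogarithmically many observations. One may therefore hope that the right penalty or optimizer also learns a sparse *correction* at this cost, making the joint estimator unnecessary.

We show that no such choice exists. To move one coefficient, a learner must step along a combination of the $n$ gold feature vectors. This also pushes every other coefficient, with relative strength about $1/\sqrt n$. The joint estimator absorbs these pushes because its penalty has a kink exactly at the proxy model. A convex function chosen in advance would have to imitate a kink at every possible proxy model. We find exactly how well this can be done.

The answer has a simple form. Even with noiseless data and oracle tuning, the best worst-case error of fine-tuning on $n\le d^{0.99}$ gold observations is of order
$$\min\Big\{h,\ B\sqrt{s/n}\,\log d\Big\}.$$
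The joint estimator's error is of order $\sigma\sqrt{s\log d/n}$, where $\sigma$ is the noise level. Thus, fine-tuning pays for the entire proxy model as if it were noise, although that model is known exactly.

### 1.1. Prevalence of Mirror Descent

Mirror descent is gradient descent in the geometry of a convex *potential*. Quadratic potentials give ordinary gradient descent. Entropic potentials give multiplicative updates, which are classical tools for learning sparse models (Littlestone 1988, Kivinen and Warmuth 1997, Ghai et al. 2020). Gradient flow on a diagonal linear network is continuous-time mirror descent (Woodworth et al. 2020). So is gradient flow under any commuting parametrization, with a potential that depends only on the parametrization and its original initialization (Li, Wang, Lee and Arora 2022).

The family is also universal in a precise sense: for a broad class of online convex problems, some potential is nearly optimal (Srebro et al. 2011). Our results show that no single potential is nearly optimal from every starting point.

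### 1.2. Other Related Work

Subsequent work on transfer learning with sparse differences develops estimators and minimax rates (e.g., Li, Cai and Li 2022, Tian and Feng 2023, He et al. 2024). These methods explicitly penalize the difference between the tasks. Minimax bounds apply to all estimators at once, so they cannot tell us whether this step is needed.

Algorithms that are rotation invariant, or that stay in the span of the data, are known to be inefficient for sparse targets (Ng 2004, Warmuth and Vishwanathan 2005, Ghosh et al. 2026). Changing the potential is the standard way to escape those bounds. Our bound holds for every potential. Lippl and Lindsey (2024), Anguita et al. (2026) and Declèves et al. (2026) study how pretraining affects fine-tuning in diagonal linear networks. Their results concern the particular separable potentials induced by those networks.

The closest work in technique is Celentano and Montanari (2022). They bound the asymptotic error of a broad class of symmetric convex penalties in a single regression with $n$ proportional to $d$, by relating it to proximal denoising. We also pass to a denoising problem, using Gordon's (1985) inequality as in Thrampoulidis et al. (2015). Our bounds are finite-sample, need no symmetry, and apply to every point that training could reach.

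### 1.3. Contributions

1. *Fine-Tuning:* We prove a lower bound on the gold sample complexity that holds for all potentials (Theorem 2). The main step builds a hard distribution of proxy models from the potential itself.
2. *Sharpness:* We give a one-pass algorithm that matches this bound up to constants, including the squared logarithm (Theorem 3).
3. *Pooled Training:* We show that the weighted loss estimator cannot exploit a sparse bias under any convex penalty, any positive-definite proxy design, or any data-dependent weight (Theorem 1).

## 2. Problem Formulation

*Preliminaries:* We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $x_S$ for the restriction of $x$ to an index set $S$. For a random vector $U$, let $\operatorname{sd}(U)^2=\mathbb E\|U-\mathbb EU\|^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We do not optimize them.

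Let $\beta\in\mathbb R^d$ be the proxy parameter and $\gamma=\beta+\delta$ the gold parameter, so that $\delta$ is the bias.

*Data:* We observe $n\ge1$ gold responses
$$Y=X\gamma+\varepsilon ,$$
where $X\in\mathbb R^{n\times d}$ has independent standard normal entries and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. This design is favorable for sparse recovery. Unlike the orthogonal design in Bastani's lower bounds, it permits $n<d$.

*Evaluation:* We measure error by $\|\hat\beta-\gamma\|$, whose square is the excess prediction risk. A lower bound on this error also bounds the $\ell_1$ error from below. For a closed proper convex function $F$ and a vector $z\in\mathbb R^d$, define the *reachable set*
$$\mathcal M_F(z)=\big\{x\in\mathbb R^d:\ z+X^\top v\in\partial F(x)\ \text{ for some } v\in\mathbb R^n\big\}.$$
Every estimator covered by our lower bounds takes values in such a set. We bound the distance from $\gamma$ to the whole set, so our bounds hold even if an oracle that knows $\gamma$ chooses $v$.

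### 2.1. Assumptions

**Assumption 1 (Bounded).** For given $0<h\le B$ and $s\in\{1,\dots,d\}$, the pair $(\beta,\delta)$ belongs to
$$\Theta=\{(\beta,\delta):\ \|\beta\|\le B,\ \|\delta\|\le h,\ \|\delta\|_0\le s\}.$$

This implies $\|\gamma\|_1\le 2B\sqrt d$. Bastani's guarantee depends on such a bound only logarithmically.

**Assumption 2 (Potential).** The potential $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed and convex. It is finite, differentiable and strictly convex on an open convex set containing $\{x:\|x\|\le B\}$. It may depend on $(d,n,s,h,B,\sigma)$, but not on $\beta$, $\delta$ or the gold data.

We do not assume separability, symmetry, or any bound on curvature. Our results are expressed through
$$k=\min\Big\{d,\ \frac{sB^2}{h^2}\Big\},\qquad N=k\log^2\frac{8d}{k}.$$
Here $k\ge s$ counts how many proxy coefficients can be as large as a typical bias entry $h/\sqrt s$. The quantity $N$ is increasing in $k$ on $(0,d]$.

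## 3. Baseline Estimators

We first consider Example 1. Let $Y_{proxy}=X_{proxy}\beta+\varepsilon_{proxy}$. The design is fixed, with $\Sigma_{proxy}=X_{proxy}^\top X_{proxy}/n_{proxy}$ positive-definite, and the noise has any fixed distribution independent of $X$. The *penalized weighted loss estimator* is
$$\hat\beta_{weight}\in\arg\min_x\Big\{\frac{1}{2n_{proxy}}\|Y_{proxy}-X_{proxy}x\|^2+\mathcal L(Xx)+\operatorname{pen}(x)\Big\}.\tag{1}$$
Here $\operatorname{pen}$ is any fixed closed proper convex function. The gold loss $\mathcal L:\mathbb R^n\to\mathbb R$ is convex and may depend on all the data. Bastani's weighted loss estimator has $\operatorname{pen}=0$ and $\mathcal L$ equal to a multiple of the squared loss.

**Theorem 1 (Weighted Loss Estimator).** *There is an absolute constant $c>0$ such that, if $n\le cd$, every estimator of the form (1) satisfies*
$$\sup_{\|\beta\|\le h,\ \|\delta\|\le h,\ \|\delta\|_0\le1}\ \mathbb E\|\hat\beta_{weight}-\gamma\|\ \ge\ ch .$$

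The proof is in Appendix A. The proxy parameter itself has error at most $h$. Thus, until $n$ is of order $d$, no convex penalty improves on it by more than a constant factor.

## 4. Fine-Tuning Estimators

We now turn to Example 2. For the lower bound, we give the learner the exact proxy parameter $\beta$.

### 4.1. Definition

A *fine-tuning estimator* with potential $F$ is any estimator that takes values in $\mathcal M_F(\nabla F(\beta))$. There are two main examples.

*Mirror descent:* Start at $x^{(0)}=\beta$ and iterate
$$\nabla F(x^{(t+1)})=\nabla F(x^{(t)})-\rho_tX^\top\nabla\mathcal L_t(Xx^{(t)}).$$
Every iterate is reachable (see, e.g., Gunasekar et al. 2018). The losses, step sizes, batches, number of passes and stopping rule are arbitrary.

*Bregman regularization:* Minimize $\mathcal L(Xx)+F(x)-F(\beta)-\langle\nabla F(\beta),x-\beta\rangle$. The solution is reachable by its optimality condition. This includes any quadratic penalty centered at the proxy model. For generalized linear models, it includes penalizing the Kullback–Leibler divergence from the proxy model's predictions on a fixed, spanning set of inputs.

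The worst-case error of every such estimator is at least
$$R(F)=\sup_{(\beta,\delta)\in\Theta}\ \mathbb E\,\operatorname{dist}\big(\gamma,\ \mathcal M_F(\nabla F(\beta))\big).$$
Note that $R(F)\le h$, since $\beta$ is reachable.

### 4.2. Main Result

**Theorem 2 (All Potentials).** *There is an absolute constant $c>0$ such that, if $n\le cN$, then $R(F)\ge ch$ for every $F$ satisfying Assumption 2.*

The proof is in Section 4.4, and supporting lemmas are proved in Appendix B.

The bound is attained by the hyperbolic entropy of Ghai et al. (2020),
$$F_\alpha(x)=\sum_{j=1}^d\Big(x_j\operatorname{arsinh}(x_j/\alpha)-\sqrt{x_j^2+\alpha^2}\Big),\qquad \alpha=B/\sqrt d .$$
Let $X_i\in\mathbb R^d$ be the $i$th row of $X$. Starting from $z^{(0)}=\nabla F_\alpha(\hat\beta^{(0)})$, we make one pass with the absolute loss:
$$z^{(i)}=z^{(i-1)}+\rho\operatorname{sign}\big(Y_i-X_i^\top\hat\beta^{(i-1)}\big)X_i,\qquad \hat\beta^{(i)}=\alpha\sinh z^{(i)} ,\tag{2}$$
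where $\sinh$ acts coordinatewise. We return $\hat\beta^{(I)}$, with $I$ drawn uniformly from $\{0,\dots,n-1\}$.

**Theorem 3 (Matching Estimator).** *Let $\kappa\in(0,1]$ and $\rho=\kappa h/(B\sqrt n)$. Suppose that $\hat\beta^{(0)}$ is independent of the gold data and $\|\hat\beta^{(0)}-\beta\|\le\kappa h$. If*
$$n\ge\kappa^{-4}\Big(1+\frac{\sigma}{\kappa h}\Big)^2N,$$
*then $\mathbb E\|\hat\beta^{(I)}-\gamma\|\le C\kappa h$ for all $(\beta,\delta)\in\Theta$.*

The next corollary describes the error as $n$ grows beyond $N$.

**Corollary 1 (Error Rate).** *If $n\le cd$, then*
$$c\min\Big\{h,\ B\sqrt{\frac sn}\log\frac dn\Big\}\ \le\ \inf_FR(F)\ \le\ C\min\Big\{h,\ B\sqrt{\frac sn}\log\frac{8d}k\Big\}.$$
*If also $n\le d^{0.99}$, both sides are of order $\min\{h,B\sqrt{s/n}\log d\}$.*

Both proofs are in Appendix C.

### 4.3. Comparison with Baselines

When $\beta$ is known, the joint estimator is a LASSO for $\delta$. With high probability, its error is $O(\sigma\sqrt{s\log d/n})$ once $n\ge Cs\log d$ (Bickel et al. 2009). Table 1 collects the bounds.

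| Estimator | Gold observations (up to constants) | Bound type |
|---|---|---|
| Weighted loss, any convex penalty | $d$ | Lower |
| Fine-tuning, any potential | $k\log^2(8d/k)$ | Lower |
| Fine-tuning, update (2) | $k\log^2(8d/k)$ | Upper |
| Joint estimator | $s\log d$ | Upper |

*Table 1: Gold data needed for an error equal to a small constant fraction of $h$, when $\sigma\le h$.*

*Sample Complexity:* A good proxy has $h\ll B$, and this is where the gap is largest. Bastani's simulations use coefficients of size $1$ and bias entries of size $0.1$. At that scale, $B\approx\sqrt d$ and $h=0.1\sqrt s$, so $k=d$. The exponential advantage of the joint estimator then holds, in the worst case, against every fine-tuning estimator.

### 4.4. Proof of Theorem 2

For $\theta>0$, define the proximal map
$$P_\theta(w)=\arg\min_x\big\{\tfrac12\|x-w\|^2+\theta F(x)\big\}.$$
We use two standard facts (Bauschke and Combettes 2017). First, $x=P_\theta(x+\theta q)$ if and only if $q\in\partial F(x)$. Second, $P_\theta$ and $\mathrm{Id}-P_\theta$ are both 1-Lipschitz. Throughout, $g\sim\mathcal N(0,I_d)$ is independent of everything else. A *Laplace vector of scale $\lambda$* has independent coordinates with density $e^{-|t|/\lambda}/(2\lambda)$.

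We begin by removing the gold design from the problem. Given $\beta,z,\delta\in\mathbb R^d$ and $\gamma=\beta+\delta$, let
$$\Delta_1(w)=\min_{0\le r\le1}\|P_1(\gamma+z+rw)-\gamma\|,\qquad \Delta_2(w)=\inf_{0<\theta\le1}\|P_\theta(\beta+\theta z+w)-\beta\|,$$
and $\Delta=\min\{\Delta_1,(\Delta_2-\|\delta\|)_+\}$. These functions are 1-Lipschitz. The function $\Delta_1$ accounts for small updates $v$, and $\Delta_2$ for large ones.

**Lemma 1.** *For every closed proper convex $F$, all fixed $\beta,z,\delta$, and every $\tau>0$,*
$$\mathbb E\operatorname{dist}(\gamma,\mathcal M_F(z))\ \ge\ \mathbb E\,\Delta(\tau g)-\tau\sqrt n .$$

*Proof of Lemma 1.* Let $q=z+X^\top v\in\partial F(x)$. Then $(\mathrm{Id}-P_\theta)(x+\theta q)=\theta q$. Hence, for any $x'$,
$$\|x'-P_\theta(x'+\theta q)\|=\|(\mathrm{Id}-P_\theta)(x'+\theta q)-(\mathrm{Id}-P_\theta)(x+\theta q)\|\le\|x'-x\|.\tag{3}$$
Write $v=\|v\|u$ with $\|u\|=1$.

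**Case (i):** If $\|v\|\le\tau$, take $\theta=1$ and $x'=\gamma$ in (3). This gives $\Delta_1(\tau X^\top u)\le\|x-\gamma\|$.

**Case (ii):** If $\|v\|>\tau$, take $\theta=\tau/\|v\|$ and $x'=\beta$. This gives $\Delta_2(\tau X^\top u)\le\|x-\beta\|\le\|x-\gamma\|+\|\delta\|$.

Therefore $\operatorname{dist}(\gamma,\mathcal M_F(z))\ge\min_{\|u\|=1}\Delta(\tau X^\top u)$. Lemma 6 in Appendix D completes the proof. ∎

Next, we construct the proxy parameter. We pass Laplace noise through the proximal map of $F$, which is Minty's (1962) parametrization of the graph of $\partial F$. The proxy parameter and its gradient are then both Lipschitz functions of the noise, however irregular $F$ may be. The following lemma centers and scales this distribution.

**Lemma 2.** *Let $F$ satisfy Assumption 2, and let $\xi$ be a Laplace vector of scale $\lambda\ge B/\sqrt d$. There exist $\theta>0$ and $y\in\mathbb R^d$ such that $P_\theta(y+\xi)$ has mean zero and $\mathbb E\|P_\theta(y+\xi)\|^2=B^2/100$.*

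The next lemma shows that large updates destroy such a proxy parameter.

**Lemma 3.** *Let $F$ be closed, proper and convex, let $\xi$ be a Laplace vector of scale $\lambda$, and let $0<\tau\le\lambda$. Suppose that $\beta$ and $z$ are 1-Lipschitz functions of $\xi$, and that $\omega=\tau\operatorname{sd}(\beta)/(20\lambda)$ is positive. Then*
$$\Pr[\Delta_2(\tau g)\le\omega]\ \le\ C\Big(1+\frac{\tau^2d}{\omega^2}\Big)\exp\Big(-\frac{\omega}{C\lambda}\Big).$$

We now fix the hard instance. Let $K\ge400$ be a large absolute constant and $c_0$ a small one, chosen in this order. We may assume
$$k=sB^2/h^2\le c_0d .$$
Indeed, if $d<1/c_0$, the theorem is vacuous for small $c$. Otherwise, replace $s$ and $k$ by their minima with $\lfloor c_0d\rfloor$, and then replace $B$ by $h\sqrt{k/s}$. This shrinks $\Theta$, preserves $h\le B$, and changes $N$ by at most a constant factor. Set
$$\ell=\log\frac dk,\qquad\eta=\frac hK,\qquad a=\frac{\eta}{\sqrt s},\qquad\lambda=\frac{8a}{\ell},\qquad\tau=\frac{\lambda h}{B}=\frac{8\eta}{\ell\sqrt k}.$$
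By choosing $c_0$ small, we can make $\ell$ as large as we wish in terms of $K$. In particular, $\lambda\sqrt d=8Be^{\ell/2}/(K\ell)\ge B$, so Lemma 2 applies. Multiplying $F$ by a positive constant does not change $R(F)$, so we may assume that the lemma holds with $\theta=1$. Define
$$\beta=P_1(y+\xi),\qquad z=y+\xi-\beta,\qquad\delta=a\sum_{j\in S}e_j,\tag{4}$$
where $S$ is an independent, uniformly random set of $s$ indices. Then $\|\delta\|=\eta$ and $z\in\partial F(\beta)$. Whenever $\|\beta\|\le B$, we have $(\beta,\delta)\in\Theta$ and $z=\nabla F(\beta)$.

The last lemma shows that small updates cannot pick out the biased coordinates. As in the Laplace mechanism of Dwork et al. (2006), the noise $\xi$ hides a shift of small $\ell_1$ norm.

**Lemma 4.** *For the instance (4), $\Pr[\|\beta\|\le B\text{ and }\Delta_1(\tau g)>\eta/16]\ge0.96$.*

*Proof of Lemma 4.* We have $\mathbb E\|\beta_S\|^2=sB^2/(100d)=K^2\eta^2e^{-\ell}/100$. By Markov's inequality, for large $\ell$, the event
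$$\mathcal J=\big\{\|\beta\|\le B,\ \|g\|\le10\sqrt d,\ \|\beta_S\|\le\eta/16\big\}$$
has probability at least $0.97$.

Choose a grid in $[0,1]$ that comes within $\eta/(80\tau\sqrt d)$ of every point. Since $\tau\sqrt d/\eta=8e^{\ell/2}/\ell$, at most $e^{\ell/2}$ grid points are needed for large $\ell$. Noting that $\gamma+z=y+\xi+\delta$, define
$$Q_r=P_1(y+\xi+\delta+r\tau g),\qquad H_r=\{j:|(Q_r)_j|\ge a/2\}.$$
Suppose that $\mathcal J$ holds and $\Delta_1(\tau g)\le\eta/16$. Then some grid point $r$ has $\|Q_r-\gamma\|\le3\eta/16$. It follows that $\|Q_r\|\le2B$ and $\|(Q_r-\delta)_S\|^2\le\eta^2/16=sa^2/16$. Each index in $S\setminus H_r$ contributes at least $a^2/4$ to this squared norm. Hence the following event occurs:
$$\mathcal E_r=\big\{\|Q_r\|\le2B,\ |S\cap H_r|\ge3s/4\big\}.$$

We now bound $\Pr[\mathcal E_r]$ for fixed $r$. Given $S$, the density of $\xi+\delta$ is at most $e^{\|\delta\|_1/\lambda}=e^{s\ell/8}$ times the density of $\xi$. At the cost of this factor, we may replace $\xi+\delta$ by $\xi$ in the definition of $Q_r$, which makes $Q_r$ independent of $S$. If $\|Q_r\|\le2B$, then $|H_r|\le16B^2/a^2=16K^2k$. A union bound over subsets of the $s$ draws that form $S$ now gives
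$$\Pr[\mathcal E_r]\le e^{s\ell/8}\,2^s\,(16K^2e^{-\ell})^{3s/4}.$$
The grid has at most $e^{s\ell/2}$ points. Summing over it yields at most $(16K^{3/2}e^{-\ell/8})^s$, which is below $0.01$ for large $\ell$. ∎

*Proof of Theorem 2.* In (4), $\beta$ and $z$ are 1-Lipschitz functions of $\xi$, with $\operatorname{sd}(\beta)=B/10$. Thus Lemma 3 applies with $\omega=h/200$. We have $\tau^2d/\omega^2\le Ce^\ell$ and $\omega/\lambda\ge K\ell/1600$. For a sufficiently large absolute $K$ and every $\ell\ge1$, it follows that
$$\Pr[\Delta_2(\tau g)\le h/200]\le0.01 .$$
Since $h/200-\eta\ge\eta$, Lemma 4 implies that, with probability at least $0.9$, both $\|\beta\|\le B$ and $\Delta(\tau g)\ge\eta/16$. Applying Lemma 1 conditionally on $(\xi,S)$,
$$R(F)\ \ge\ \mathbb E\big[\mathbf 1\{\|\beta\|\le B\}\operatorname{dist}(\gamma,\mathcal M_F(z))\big]\ \ge\ \frac{0.9\,\eta}{16}-\tau\sqrt n .$$
Finally, $N\le4k\ell^2$. Hence $n\le cN$ gives $\tau\sqrt n\le16\sqrt c\,\eta\le\eta/40$ for small $c$, and $R(F)\ge\eta/32=h/(32K)$. ∎

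### 4.5. Remarks

*Nonlinear predictors:* The gold responses never enter the proof of Theorem 2. Its bound on the parameter error therefore holds for any response model, including logistic and Poisson regression.

*Amplifying and averaging:* One averaging step can escape the lower bound. Let $t=h/B$, and replace $Y$ by $X\beta+(Y-X\beta)/t$. The new bias $\delta/t$ has norm at most $B$, so the new problem has $k=s$ and the same ratio $\sigma/h$. Run (2) on it from $\beta$ to obtain $\tilde\beta$, and return $(1-t)\beta+t\tilde\beta$. By Theorem 3, the expected error is at most $C\kappa h$ once
$$n\ge\kappa^{-4}\big(1+\sigma/(\kappa h)\big)^2\,s\log^2(8d/s).$$
The last step is the weight interpolation used in practice by Wortsman et al. (2022). Model averaging gives only a constant improvement in Bastani's analysis, but after amplified fine-tuning it restores the exponential saving.

*Scope:* Theorem 2 is a worst-case bound for a warm start at $\beta$, and its hard instance depends on $F$. It makes no claim about randomized or data-dependent potentials. It also does not cover methods that leave the reachable set, such as Adam, greedy coordinate descent, weight decay, or reinitializing part of a network.

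## 5. Discussion and Conclusions

The ability to learn a sparse model does not imply the ability to learn a sparse correction. Pooled training needs order $d$ gold observations under every convex penalty. Fine-tuning with the best potential needs order $k\log^2(8d/k)$, where $k$ is governed by the size of the proxy model relative to the bias. Bastani's separation therefore extends well beyond linear heuristics. For a good proxy, no choice of potential replaces the step of centering the procedure at the proxy model.

Two questions remain. One is whether adaptive optimizers obtain the exponential saving without explicit centering. The other is whether gradient flow can obtain it under a non-commuting parametrization, where the hidden weights may carry more information than the fitted model.

## Appendix A. Baseline Estimators

*Proof of Theorem 1.* Since $1\le n\le cd$, we may assume that $d$ is large. Let $\mu$ be the $\lceil d/2\rceil$th largest eigenvalue of $\Sigma_{proxy}$, let $A=\Sigma_{proxy}/\mu$, and let $\Pi$ project onto the top $\lceil d/2\rceil$ eigenvectors. Then $A\succeq\Pi$, and $A(I_d-\Pi)$ has operator norm at most 1.

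Condition on $\varepsilon_{proxy}$. The optimality condition for (1) shows that $\hat\beta_{weight}\in\mathcal M_F(z)$, where
$$z=A\beta,\qquad F(x)=\tfrac12x^\top Ax+\frac1\mu\Big(\operatorname{pen}(x)-\frac{\varepsilon_{proxy}^\top X_{proxy}x}{n_{proxy}}\Big).$$

Let $\beta=(I_d-\Pi)\xi$, where $\xi$ is a Laplace vector whose scale satisfies $2\lambda^2\lfloor d/2\rfloor=h^2/100$. Then $\mathbb E\|\beta\|^2=h^2/100$, so $\Pr[\|\beta\|>h]\le0.01$. Set $\tau=\lambda\le h/\sqrt d$ and $\eta=h/400$. The set $\mathcal G=\{j:\|\Pi e_j\|\ge1/2\}$ has at least $d/4$ elements, because $\sum_j\|\Pi e_j\|^2\ge d/2$. Let $\delta=\eta e_J$, with $J$ uniform on $\mathcal G$. This distribution of $(\beta,\delta)$ does not depend on $\varepsilon_{proxy}$.

Both $\beta$ and $z$ are 1-Lipschitz in $\xi$. Hence Lemma 3 gives $\Pr[\Delta_2(\tau g)\le h/200]\le Ce^{-\sqrt d/C}$.

To bound $\Delta_1$, fix $\xi$, $g$ and $r$. Let $u_j=\beta+\eta e_j+z+r\tau g$ and $q_j=P_1(u_j)$. Call $j\in\mathcal G$ *successful* if $\|q_j-\beta-\eta e_j\|\le\eta/100$. If $i$ and $j$ are successful, then $q_i-q_j=\eta(e_i-e_j+\zeta)$ with $\|\zeta\|\le0.02$. Since $u_j-q_j\in\partial F(q_j)$ and $F(x)-\frac12x^\top\Pi x$ is convex,
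$$\|\Pi(q_i-q_j)\|^2\le\langle(u_i-q_i)-(u_j-q_j),\,q_i-q_j\rangle=-\eta^2\langle\zeta,\,e_i-e_j+\zeta\rangle\le0.03\,\eta^2 .$$
Thus $\|\Pi(e_i-e_j)\|\le\sqrt{0.03}+0.02<1/4$. Fix a successful $j$, and consider the unit vector $w=\Pi e_j/\|\Pi e_j\|$. Every successful $i$ has $w_i=\langle w,\Pi e_i\rangle\ge1/4$. So at most 16 indices are successful.

We have $\tau\|g\|\le10h$ with probability at least $0.99$. On this event, $\Delta_1(\tau g)\le\eta/200$ implies that $J$ is successful for some $r$ in a fixed grid of $C$ points. Therefore $\Pr[\Delta_1(\tau g)\le\eta/200]\le0.01+C/d$.

For large $d$, we conclude that $\|\beta\|\le h$ and $\Delta(\tau g)\ge\eta/200$ hold together with probability at least $0.9$. Apply Lemma 1 and average over $(\beta,\delta,\varepsilon_{proxy})$. The worst-case error is at least $0.9\,\eta/200-h\sqrt{n/d}$, which proves the theorem. ∎

## Appendix B. Missing Lemmas in Proof of Theorem 2

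*Proof of Lemma 2.* Subtracting an affine function from $F$ only translates $y$. We may therefore assume $F(0)=0$ and $\nabla F(0)=0$. Then $F\ge0$, and strict convexity near the origin gives $\inf_{\|x\|\ge r}F(x)>0$ for every $r>0$. Let $M=\max_{\|x\|\le B}F(x)$, and define
$$\Phi_\theta(w)=\max_x\big\{\langle x,w\rangle-\tfrac12\|x\|^2-\theta F(x)\big\},\qquad\Psi_\theta(y)=\mathbb E\,\Phi_\theta(y+\xi).$$
The function $\Phi_\theta$ is convex, has gradient $P_\theta$, and satisfies $0\le\Phi_\theta(w)\le\|w\|^2/2$. Both $\Phi_\theta(w)$ and $P_\theta(w)$ are jointly continuous in $(\theta,w)$. The choices $x=By/\|y\|$ and $x=B\operatorname{sign}(\xi)/\sqrt d$ give
$$\Psi_\theta(y)\ \ge\ B\max\{\|y\|,\lambda\sqrt d\}-B^2/2-\theta M.\tag{5}$$

By (5), $\Psi_\theta$ has a minimizer $y_\theta$, which is locally bounded in $\theta$. It is unique. Otherwise $\Psi_\theta$ would be affine on a segment. Since $\xi$ has a positive density, $\Phi_\theta$ would then be affine on every translate of that segment. This would make $\Psi_\theta$ affine on a whole line, contradicting (5). Uniqueness and local boundedness imply that $y_\theta$ is continuous in $\theta$.

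Let $\beta_\theta=P_\theta(y_\theta+\xi)$. Its mean is $\nabla\Psi_\theta(y_\theta)=0$. Since $P_\theta$ is 1-Lipschitz, it follows that $\|\beta_\theta\|\le\|\xi\|+\mathbb E\|\xi\|$. By dominated convergence, $V(\theta)=\mathbb E\|\beta_\theta\|^2$ is continuous. Using $\mathbb E\beta_\theta=0$,
$$\Psi_\theta(y_\theta)=\mathbb E\big[\langle\beta_\theta,\xi\rangle-\tfrac12\|\beta_\theta\|^2-\theta F(\beta_\theta)\big].\tag{6}$$
The left side of (6) is nonnegative, so $\theta\,\mathbb EF(\beta_\theta)\le\mathbb E\|\xi\|^2/2$. As $\theta\to\infty$, we get $\beta_\theta\to0$ in probability, and hence $V(\theta)\to0$.

The right side of (6) is at most $\lambda\sqrt{2dV(\theta)}$. Combining this with (5) and $\lambda\sqrt d\ge B$ gives $\liminf_{\theta\to0}V(\theta)\ge B^2/8$. The intermediate value theorem completes the proof. ∎

*Proof of Lemma 3.* Let $p_\theta=P_\theta(\beta+\theta z+\tau g)$. The vector $\beta+\theta z$ is a 2-Lipschitz function of $\xi$, so its Poincaré constant is at most $16\lambda^2$ (see Appendix D). By Lemma 7, for each fixed $\theta\in(0,1]$,
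$$\big(\mathbb E\|p_\theta-\beta\|^2\big)^{1/2}\ \ge\ \frac{\tau\operatorname{sd}(\beta)}{\sqrt{17}\,\lambda}\ \ge\ 4\omega.\tag{7}$$

We must make this bound uniform in $\theta$. Put $w=\beta+\tau g$ and $f=F-\langle z,\cdot\rangle$. Then $p_\theta$ minimizes $\frac12\|x-w\|^2+\theta f(x)$. With $T_\theta=\|p_\theta-w\|^2$, strong convexity gives
$$T_{\theta'}+2\theta f(p_{\theta'})\ \ge\ T_\theta+2\theta f(p_\theta)+\|p_\theta-p_{\theta'}\|^2 .$$
Add the same inequality with $\theta$ and $\theta'$ exchanged. This shows that $f(p_{\theta'})\le f(p_\theta)$ when $\theta<\theta'$. Consequently,
$$\|p_\theta-p_{\theta'}\|^2\le T_{\theta'}-T_\theta\qquad\text{for }\theta\le\theta'.\tag{8}$$
In particular, $T_\theta$ is nondecreasing. Let $m=\lceil(3+\tau\sqrt d/\omega)^2\rceil$, and partition $(0,1]$ into the intervals
$$I_j=\{\theta:\ j\omega^2\le\mathbb ET_\theta<(j+1)\omega^2\}\quad(0\le j<m),\qquad I_m=\{\theta:\ \mathbb ET_\theta\ge m\omega^2\}.$$
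For nonempty $I_j$, let $Z_j=\inf_{\theta\in I_j}\|p_\theta-\beta\|$. We claim that $(\mathbb EZ_j^2)^{1/2}\ge3\omega$. By dominated convergence, it suffices to prove this for the infimum $Z$ over a compact subinterval $[\theta_1,\theta_2]\subset I_j$.

If $j<m$, then (8) gives $\|p_{\theta_1}-\beta\|\le Z+(T_{\theta_2}-T_{\theta_1})^{1/2}$. The last term has second moment at most $\omega^2$, so the claim follows from (7).

If $j=m$, then $T_{\theta_1}^{1/2}\le Z+\tau\|g\|$. Hence $(\mathbb EZ^2)^{1/2}\ge\sqrt m\,\omega-\tau\sqrt d\ge3\omega$.

Each $Z_j$ is an infimum of 4-Lipschitz functions of $(\xi,\tau g)$, and this vector has Poincaré constant at most $4\lambda^2$. Thus $\operatorname{Var}Z_j\le64\lambda^2$ and $\mathbb EZ_j\ge3\omega-8\lambda$. If $\omega\le8\lambda$, the lemma is trivial. Otherwise $\mathbb EZ_j\ge2\omega$, and (12) gives $\Pr[Z_j\le\omega]\le Ce^{-\omega/(C\lambda)}$. Since $\Delta_2(\tau g)=\min_jZ_j$, a union bound completes the proof. ∎

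## Appendix C. Matching Estimator

We first bound the distance that the update must travel in the variables $z=\nabla F_\alpha(x)=\operatorname{arsinh}(x/\alpha)$.

**Lemma 5.** *If $|S|=s$ and $\|(x-x')_S\|\le2h$, then $\|(\nabla F_\alpha(x)-\nabla F_\alpha(x'))_S\|\le Ch\sqrt N/B$.*

*Proof of Lemma 5.* For real $p,q$,
$$|\operatorname{arsinh}p-\operatorname{arsinh}q|\le2\operatorname{arsinh}(|p-q|/2)\le\min\{|p-q|,\ 2\log(1+|p-q|)\}.$$
If $k=d$, the first term of the minimum gives the bound $2h/\alpha=2h\sqrt d/B$. Otherwise, put $a=h/\sqrt s$, so that $a/\alpha=\sqrt{d/k}$. Then $\log(1+|t|/\alpha)\le\log(1+\sqrt{d/k})+|t|/a$. The norm is therefore at most $2\sqrt s\log(1+\sqrt{d/k})+4\sqrt s$, and $\sqrt s=h\sqrt k/B$. ∎

*Proof of Theorem 3.* Condition on $\hat\beta^{(0)}$. Fix $S\supseteq\operatorname{supp}(\delta)$ with $|S|=s$, and let $u^{(i)}=\hat\beta^{(i)}-\gamma$. Then $\|u^{(0)}\|\le2h$ and $\|u^{(0)}_{S^c}\|\le\kappa h$.

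Given the first $i$ observations, Gaussian regression shows that the next increment of $z$ has mean $-\rho w_iu^{(i)}$, where
$$w_i=\sqrt{2/\pi}\,\big(\|u^{(i)}\|^2+\sigma^2\big)^{-1/2}.$$
We set $\operatorname{sign}(0)=0$, and $w_i=0$ if $u^{(i)}=0$ and $\sigma=0$. Each coordinate of the increment is bounded in absolute value by $\rho\le1$ times the absolute value of a standard normal variable. Suppose that $|\psi''(z+t)|\le M(z)e^{2|t|}$ for all real $z,t$. Taylor's theorem then gives
$$\mathbb E\psi(z_j^{(i+1)})\le\mathbb E\big[\psi(z^{(i)}_j)-\rho w_iu_j^{(i)}\psi'(z_j^{(i)})+C\rho^2M(z_j^{(i)})\big].\tag{9}$$

First take $\psi(z)=(\alpha\sinh z-\gamma_j)^2$. The drift term in (9) is nonpositive. We may take $M(z)=5\alpha^2\cosh^2z+\gamma_j^2$, which is at most $C(\alpha^2+\gamma_j^2+\psi(z))$. Iterating, and using $n\rho^2\le1$,
$$\mathbb E(u_j^{(i)})^2\le C\big[(u_j^{(0)})^2+n\rho^2(\alpha^2+\gamma_j^2)\big]\qquad(i\le n).$$
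Since $\sum_j(\alpha^2+\gamma_j^2)\le5B^2$ and $n\rho^2B^2=\kappa^2h^2$,
$$\mathbb E\|u^{(i)}_{S^c}\|^2\le C\kappa^2h^2,\qquad\mathbb E\|u^{(i)}\|^2\le Ch^2.\tag{10}$$

Next, for $j\in S$, let $\psi_j(z)$ equal $\alpha\cosh z-\gamma_jz$ minus its minimum value. Then $\psi_j'(z_j^{(i)})=u_j^{(i)}$, and we may take $M(z)=\alpha\cosh z$. By (10),
$$\sum_{j\in S}\mathbb EM(z_j^{(i)})\le s\alpha+\sqrt s\,\mathbb E\|\hat\beta^{(i)}\|\le CB\sqrt s .$$
By convexity and Lemma 5,
$$\sum_{j\in S}\psi_j(z_j^{(0)})\le\|u_S^{(0)}\|\,\|(z^{(0)}-\nabla F_\alpha(\gamma))_S\|\le Ch^2\sqrt N/B.$$
Sum (9) over $j\in S$ and $i<n$, and divide by $n\rho$. Using $s\le N$ and the assumed bound on $n$,
$$q:=\mathbb E\big[w_I\|u_S^{(I)}\|^2\big]\le\frac{Ch^2\sqrt N}{Bn\rho}+C\rho B\sqrt s\le\frac{Ch}{\kappa}\sqrt{\frac Nn}\le\frac{C\kappa^2h^2}{\kappa h+\sigma}.\tag{11}$$
Let $\bar R=\mathbb E\|u^{(I)}\|$. The Cauchy–Schwarz inequality gives $\mathbb E\|u_S^{(I)}\|\le C\sqrt{q(\bar R+\sigma)}$. Together with (10) and (11), this yields $\bar R\le C\kappa h+C\sqrt{\kappa h\bar R}$. Hence $\bar R\le C\kappa h$. ∎

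*Proof of Corollary 1.* **(i) Lower bound:** Let $c_1$ be the constant in Theorem 2. We may assume $c_1\log^2(d/n)\ge1$. Put
$$h'=\min\big\{h,\ B\sqrt{c_1s/n}\,\log(d/n)\big\},\qquad k_0=\frac{n}{c_1\log^2(d/n)}\le n.$$
With $h'$ in place of $h$, we have $k\ge k_0$, and therefore $N\ge k_0\log^2(d/n)=n/c_1$. Theorem 2, applied to this smaller parameter set, gives $R(F)\ge c_1h'$.

**(ii) Upper bound:** Since $h\sqrt k\le B\sqrt s$, it suffices to show that $R(F_\alpha)\le Ch\sqrt{N/n}$. This is trivial if $n\le N$, so assume $n>N\ge4s$.

Fix $S\supseteq\operatorname{supp}(\delta)$ with $|S|=s$, and let $X_S$ be the corresponding columns of $X$. Let $\zeta=(\nabla F_\alpha(\gamma)-\nabla F_\alpha(\beta))_S$ and $v=X_S(X_S^\top X_S)^{-1}\zeta$. By the mean of the inverse Wishart distribution and Lemma 5,
$$\mathbb E\|v\|^2=\frac{\|\zeta\|^2}{n-s-1}\le\frac{Ch^2N}{B^2n}.$$
The reachable point $x=\alpha\sinh(\nabla F_\alpha(\beta)+X^\top v)$ agrees with $\gamma$ on $S$. Given $X_S$, the other coordinates of $X^\top v$ are $\mathcal N(0,\|v\|^2)$. We have $|\sinh(z+t)-\sinh z|\le|t|e^{|t|}\cosh z$. So, when $\|v\|\le1$,
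$$\mathbb E\big[\|x-\gamma\|^2\mid X_S\big]\le C\|v\|^2\sum_j(\alpha^2+\beta_j^2)\le CB^2\|v\|^2.$$
When $\|v\|>1$, the reachable point $\beta$ has error at most $h\le B\|v\|$. Hence the expected distance to the reachable set is at most $CB\,\mathbb E\|v\|\le Ch\sqrt{N/n}$. ∎

## Appendix D. Useful Lemmas

### D.1. Properties of Gaussians

We use the following case of Gordon's (1985) inequality. Let $(G_{ij})$ and $(H_{ij})$ be finite centered Gaussian arrays. Suppose that $\mathbb EG_{ij}G_{i'j'}\ge\mathbb EH_{ij}H_{i'j'}$ for all indices, with equality whenever $i=i'$. Then, for any constants $m_{ij}$, the variable $\min_i\max_j(G_{ij}+m_{ij})$ stochastically dominates $\min_i\max_j(H_{ij}+m_{ij})$.

**Lemma 6.** *If $\Delta:\mathbb R^d\to[0,\infty)$ is 1-Lipschitz and $\tau>0$, then*
$$\mathbb E\min_{\|u\|=1}\Delta(\tau X^\top u)\ge\mathbb E\Delta(\tau g)-\tau\sqrt n .$$

*Proof of Lemma 6.* The Lipschitz property gives
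$$\Delta(w)=\inf_y\max_{\|b\|=1}\{\Delta(y)+\langle b,w-y\rangle\}.$$
Let $g_0\sim\mathcal N(0,1)$ and $g'\sim\mathcal N(0,I_n)$ be independent of everything else. For $i=(u,y)$ and $j=b$, with $u$ and $b$ unit vectors, put
$$G_{ij}=\tau(u^\top Xb+g_0),\qquad H_{ij}=\tau(\langle g,b\rangle+\langle g',u\rangle),\qquad m_{ij}=\Delta(y)-\langle b,y\rangle.$$
The difference of the covariances is $\tau^2(1-\langle u,u'\rangle)(1-\langle b,b'\rangle)$. It is nonnegative, and it vanishes when $u=u'$. Apply Gordon's inequality on finite index sets and take expectations. Let the set of $j$, and then the set of $i$, increase to countable dense sets. By monotone convergence,
$$\mathbb E\Big[\min_u\Delta(\tau X^\top u)+\tau g_0\Big]\ge\mathbb E\big[\Delta(\tau g)-\tau\|g'\|\big].$$
The result follows from $\mathbb Eg_0=0$ and $\mathbb E\|g'\|\le\sqrt n$. ∎

### D.2. Poincaré Inequalities

A random vector $U$ has *Poincaré constant* at most $\nu^2$ if $\operatorname{Var}f(U)\le\nu^2\,\mathbb E\|\nabla f(U)\|^2$ for all smooth Lipschitz $f$. A Laplace variable of scale $\lambda$ has constant $4\lambda^2$ (Bobkov and Ledoux 1997), and $\mathcal N(0,\tau^2)$ has constant $\tau^2$. The constant of a product measure is the largest constant of its factors. An $L$-Lipschitz map multiplies the constant by at most $L^2$. Every $L$-Lipschitz function $f$ satisfies (Gromov and Milman 1983)
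$$\Pr\big[|f(U)-\mathbb Ef(U)|\ge t\big]\le C\exp\big(-t/(CL\nu)\big).\tag{12}$$

The last lemma is a form of a known contraction bound for Gaussian noise (see Klartag and Ordentlich 2025). We include a short proof.

**Lemma 7.** *Let $U$ have Poincaré constant at most $\nu^2$, let $\beta$ be square-integrable, and let $g$ be independent of $(U,\beta)$. For every Lipschitz map $Q:\mathbb R^d\to\mathbb R^d$ and every $\tau>0$,*
$$\mathbb E\|Q(U+\tau g)-\beta\|^2\ \ge\ \frac{\tau^2}{\tau^2+\nu^2}\operatorname{sd}(\beta)^2 .$$

*Proof of Lemma 7.* Let $\bar Q(u)=\mathbb EQ(u+\tau g)$. The left side equals $A_1^2+A_2^2$, where
$$A_1^2=\mathbb E\|Q(U+\tau g)-\bar Q(U)\|^2,\qquad A_2^2=\mathbb E\|\bar Q(U)-\beta\|^2 .$$
Gaussian integration by parts gives $\tau\nabla\bar Q_j(u)=\mathbb E[g\,Q_j(u+\tau g)]$. By Bessel's inequality, $\tau^2\|\nabla\bar Q_j(u)\|^2\le\operatorname{Var}Q_j(u+\tau g)$. Applying the Poincaré inequality to each $\bar Q_j$ and summing, we obtain $\operatorname{sd}(\bar Q(U))\le\nu A_1/\tau$. Therefore
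$$\operatorname{sd}(\beta)\le A_2+\frac{\nu}{\tau}A_1\le\sqrt{1+\nu^2/\tau^2}\,\sqrt{A_1^2+A_2^2}.\qquad∎$$
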